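# A square-root law for average consensus in open multi-agent systems with lossy links and short messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that meet in uniformly random pairs in each round and are each replaced with probability $\varepsilon$ per round. They estimate the average of their current values, which are i.i.d., bounded and symmetric, with variance $\sigma^2$. The known limitations for this problem come from the propagation of information and are linear in $\varepsilon$. We show that a different limitation takes over when packets are lost with a fixed probability, do not reveal their sender, and carry $o(\log N)$ bits. For $\varepsilon=N^{-\tau}$ with $0<\tau<1$, every algorithm has a steady-state Mean Square Error of at least $(1-o(1))\,\sigma^2\sqrt{\kappa\varepsilon}/N$, even with identifiers, unlimited memory and an acknowledgment handshake of any fixed length. The constant $1/\kappa$ is an effective resistance in the graph underlying the two generals problem. An anonymous algorithm with a constant number of variables attains the bound as soon as the number of bits tends to infinity. For $\tau>1$, we determine the optimal error up to a factor $N^{o(1)}$: identifiers inherited at replacements restore the linear law, and anonymity costs a factor $N^{\min(\tau/2,1)+o(1)}$.

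## I. Introduction

In an open multi-agent system, agents join and leave while the computation is running. The quantity to be computed keeps changing, so an algorithm is judged by its steady-state error. For average consensus, one source of error is delay: news of a replacement takes time to spread.

There is a second source, which an analysis of delays cannot detect. Agents restricted to short messages cannot forward individual values, so they typically aggregate them by transferring mass to each other. On a lossy link, two agents cannot always agree on whether a transfer took place. In a large open system, they will usually leave before meeting again, and so cannot settle the matter later. We prove that no algorithm with short messages avoids this difficulty, and we compute its cost.

### A. State of the art

Gossip with arrivals and departures was analyzed in [3]. Monnoyer de Galland and Hendrickx [1], [2] then derived lower bounds valid for all algorithms, by limiting only the propagation of information. Their bounds decay linearly with the ratio of the replacement rate to the communication rate. They asked which further restrictions significantly change the picture, and in particular whether anonymity does. Algorithms such as [4], [5] track the average in open networks with the cooperation of departing agents, which is not available here.

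In closed systems, the error caused by packet losses has been studied for standard consensus [6] and for push-sum [7]. Running sums [8] repair losses, but only when the same identified link is used again. Small gains are a classical remedy against noise; see [9] for random pairwise meetings. These results concern particular algorithms. Results valid for all protocols include the two generals impossibility and its randomized version [10], [11], limits on what unreliable population protocols can compute [12], and lower bounds on noisy rumor spreading [13]. We know of no earlier bound on the tracking error of all algorithms in the setting of [1] that accounts for losses and message length.

### B. Contribution

We study a slotted version of the model of [1], with bounded symmetric values, a fixed loss probability, and payloads taken from an alphabet of size $K$. A packet does not reveal its sender unless the payload does.

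Let $\varepsilon=N^{-\tau}$, and let $K\to\infty$ with $K=N^{o(1)}$. We show that the optimal steady-state error, in units of $\sigma^2/N$, is as follows.

| Setting | $0<\tau<1$ | $1<\tau<2$ | $\tau\ge2$ |
|---|---|---|---|
| No losses, or unrestricted payloads | $\varepsilon N^{o(1)}$ | $\varepsilon N^{o(1)}$ | $\varepsilon N^{o(1)}$ |
| Losses, $K$ payloads, labelled agents | $(1+o(1))\sqrt{\kappa\varepsilon}$ | $\varepsilon N^{o(1)}$ | $\varepsilon N^{o(1)}$ |
| Losses, $K$ payloads, anonymous agents | $(1+o(1))\sqrt{\kappa\varepsilon}$ | $\sqrt\varepsilon\,N^{o(1)}$ | $\varepsilon N^{1+o(1)}$ |

*Table I. Optimal error. The constant $\kappa>0$ depends only on the link (Definition 2).*

The propagation bound is thus tight up to logarithms under either restriction alone, but can be off by a power of $N$ under both. With both restrictions, identifiers are asymptotically useless when $\tau<1$, and give a polynomial gain when $\tau>1$.

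The main result is the lower bound of Section III. Its proof uses the two generals argument to hide the payload of one agent in the loss statistics of the others. Hiding in a crowd is reminiscent of amplification by shuffling [14], and the last step is a discrete analogue of the van Trees inequality [15]. Section IV treats anonymous agents. Section V gives matching algorithms, which combine known ingredients: leaky dynamic consensus [16], restarts [17], zooming and modular quantization [18], [19], and computation by epidemics [20].

## II. Problem statement

### A. System description

There are $N$ agents, with $N$ even, labelled from $1$ to $N$. Each agent holds a constant value $x_j$, drawn independently from a symmetric distribution on $[-1,1]$ with variance $\sigma^2>0$. Every round $t=1,2,\dots$ consists of three phases.

1. *Replacements.* Each agent leaves independently with probability $\varepsilon$, without warning. A new agent takes its label, with a fresh value and an empty memory.
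2. *Pairing.* Each agent $j$ chooses a *payload* $a_j\in\{1,\dots,K\}$. The agents are then paired by a uniformly random perfect matching. Each pair is independently *active* with probability $\lambda\in(0,1]$, and *idle* otherwise.
3. *Handshake.* Each active pair performs $h\ge1$ steps. At each step, both agents send a packet containing their payload and a full acknowledgment of what they have received in this meeting. Each packet is lost independently with probability $p$. Unless stated otherwise, $0<p<1$.

Agents know the time and all parameters. They have unlimited memory and computing power, and both private and common random seeds. The payload and the estimate of an agent are arbitrary functions of these, of its label and value, and of its observations since its arrival. An algorithm is *anonymous* if it does not use the labels.

This model covers interactive handshakes over a fixed alphabet, in which each symbol depends on those received earlier in the meeting. It suffices to take the agent's decision table as its payload, and $K$ is then still a constant.

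### B. Objective

At the end of round $t$, agent $i$ outputs an estimate $y_i(t)$ of the average $\bar x(t)$ of the current values. We use the criterion of [1], together with a normalized steady-state version:

$$C(t)=\frac1N\sum_{i=1}^N(\bar x(t)-y_i(t))^2,\qquad \delta=\frac{N}{\sigma^2}\limsup_{t\to\infty}\mathbb E[C(t)].$$

The estimate $y_i=0$ gives $\delta=1$. An agent knows nothing about the values that arrived in the current round, except possibly its own and its partner's. Hence every algorithm satisfies

$$\delta\ge(1-2/N)\,\varepsilon, \tag{1}$$

which is the analogue of the Ping bound of [1].

Throughout, $p,h,\lambda$, the distribution of the values, and $\tau$ when it appears, are fixed, while $N\to\infty$. The constants $c$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these fixed quantities. All $o(1)$ terms in lower bounds are uniform over algorithms and times.

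### C. Preliminary notions

**Definition 1.** The *pattern* $\omega_j$ of agent $j$ states whether its pair is idle and, if not, which of its outgoing and incoming packets are lost. Patterns form a finite set $\Omega$ and have probabilities $q(\omega)>0$. The partner of $j$ has the mirrored pattern $\bar\omega_j$, and $q(\bar\omega)=q(\omega)$.

The *view* $\rho(\omega_j)$ is what $j$ learns about the pattern. It is either "idle", or lists for each step "lost" or the partial view acknowledged in the packet received. A view is *blank* if no packet was received. The *record* of $j$ is its view, together with its partner's payload if the view is not blank.

The record is all that an agent observes in a round. Suppose now that an agent tries to transfer one unit of mass. It debits an amount $f$ that depends on its view, and its partner credits an amount $g$ that depends on the partner's view.

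**Definition 2.** Write $\chi(\omega)=g(\rho(\bar\omega))-f(\rho(\omega))$. The *transfer noise* is

$$\kappa=\min\big\{\mathbb E\,\chi(\omega)^2:\ g=0\text{ on blank views},\ \mathbb E\,g(\rho(\omega))=1\big\}.$$

For $h=1$, one finds $\kappa=p/(\lambda(1-p))$. In general, consider the bipartite graph with one *debit vertex* and one *credit vertex* for each view, in which each pattern $\omega$ is an edge from the credit vertex $\rho(\bar\omega)$ to the debit vertex $\rho(\omega)$. We encode a simple path as a vector $\gamma\in\{0,\pm1\}^\Omega$, with $+1$ on the edges crossed from credit to debit and $-1$ on those crossed the other way.

**Proposition 1.** *The minimum $\kappa$ is attained and positive. For a minimizer, $\mathbb E\chi=0$ and $\mathbb Ef=1$. There is a random simple path $\gamma$, starting at the credit vertex $\rho(\bar\omega)$ with $\omega\sim q$ and ending at a blank credit vertex, such that*

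$$\mathbb E\gamma=\theta:=q\chi/\kappa .$$

*Proof.* Take a pattern in which some packet is delivered, and erase one of the last delivered packets. The view of its sender does not change, so the two patterns share a vertex. Repeating this, as in the two generals argument, connects every vertex to a blank credit vertex. The quadratic form $\mathbb E\chi^2$ is therefore positive definite on the pairs $(f,g)$ with $g=0$ on blank views. This proves the first claim.

The minimizer is unique. It is nonnegative, because taking absolute values and rescaling does not increase the cost. The optimality conditions say that the flow $\theta$ is conserved at each debit vertex, and has net outflow $\mathbb P(\rho(\omega)=v)$ at each non-blank credit vertex $v$. Summing over the debit vertices gives $\mathbb E\chi=0$, and hence $\mathbb Ef=1$.

The flow descends the potential $(f,g)$. It is thus acyclic and never leaves a blank credit vertex. Its decomposition into directed paths gives the law of $\gamma$, with the empty path when the starting vertex is blank. ∎

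The current $\theta$ has energy $\sum_\omega\theta(\omega)^2/q(\omega)=1/\kappa$. In this sense $1/\kappa$ is an effective resistance for the conductances $q$; see [21] for background. From now on, $f,g,\chi$ refer to the minimizer.

## III. Bound in terms of the transfer noise

**Theorem 1.** *In the setting of Section II, let $\varepsilon\to0$ and $K^4=o(\varepsilon N)$. Every algorithm satisfies, for all $t\ge\lceil\varepsilon^{-3/4}\rceil$,*

$$\mathbb E[C(t)]\ge(1-o(1))\,\frac{\sigma^2}{N}\sqrt{\kappa\varepsilon}.$$

Informally, the value of a departed agent can only be removed by noticing the absence of its packets. Over $T$ rounds, losses blur this observation by $\kappa/T$, while new departures add an error $\varepsilon T$.

To prove the theorem, we attach to each agent an observer who knows more than all the other agents (Section III-A). We bound what one observer learns in a round (Section III-B) and what all of them learn (Section III-C). We then compare this with the effect of departures (Section III-D).

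### A. Observers

Write $x_j=s_j\beta_j$, where $s_j=|x_j|$ and $\beta_j$ is an independent fair sign, called the *hidden bit* of $j$. We declare *public* all seeds, replacement times, magnitudes $s_j$ and records. The pairings are not public. The payload of $j$ is then $a_j^+$ or $a_j^-$ according to $\beta_j$, and $a_j^\pm$ are public.

Fix a round, and let $\mathcal F$ be the entire history before its pairing. Let $n_a$ be the number of agents with payload $a$, and $n_a^{-j}$ the same number without counting $j$. For the analysis, assign the *sides* 1 and 2 at random within each pair. For each $j$, also draw a path $\gamma_j$ from $\rho(\bar\omega_j)$ as in Proposition 1, independently given the patterns.

The *context* $u_j$ consists of the side of $j$ and the payload of its partner. The *cell* $(a,u)$ is the set of agents with payload $a$ and context $u$. Let $N_{au}$ be its size, and $X_{au}(\omega)$ the number of its members with pattern $\omega$. Set

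$$Z_{au}(\omega)=\frac{X_{au}(\omega)/q(\omega)-N_{au}}{N_{au}+1},\qquad D_{au}=\|Z_{au}\|^2+\frac1{N_{au}+1}.$$

Both are bounded. Agents with the same context belong to different pairs. Given the pairs and sides, their patterns are therefore i.i.d., and $D_{au}$ has expectation $O(1/(N_{au}+1))$.

**Definition 3.** The *report* on $j$ consists of $u_j,\omega_j,\gamma_j$ and a table $\tilde X$. The table is obtained by taking the rows $X_{au}$ for all cells on the side of $j$, removing $j$ from the counts, and adding $\gamma_j$ to the row $(a_j,u_j)$.

The *observer* of $j$ knows the public information, all other hidden bits, and the past reports on $j$. We denote its knowledge by $\mathcal G^j$, and set $\mu_j=\mathbb E[\beta_j\mid\mathcal G^j]$ and $\pi_j^\pm=(1\pm\mu_j)/2$.

The observer of $j$ can compute the payloads and estimates of all the other agents. The martingale $\mu_j$ starts at $0$ and changes only during handshakes at which $j$ is present. Within a round, $\mathcal G^j$, $\mu_j$ and $\pi_j^\pm$ refer to the time just before the pairing, and $\Delta\mu_j$ is the increment in that round.

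### B. Individual contribution

**Lemma 1.** *For a context $u$ with partner payload $b$, let $r_u=n_b/(2N)$. Conditionally on $\mathcal F$, and for all real numbers $z_j$,*

$$\mathbb E\,D_{au_j}\lesssim\frac{K}{n_a^{-j}+1}, \tag{2}$$

$$\mathbb E\Big(\sum_jz_j(\mathbf 1[u_j=u]-r_u)\Big)^2\lesssim r_u\sum_jz_j^2,\qquad \mathbb E\,D_{au}\lesssim\frac1{r_un_a+1}. \tag{3}$$

*Proof.* Let $B$ consist of $j$ and the agents with payload $a$. At most $N_{au_j}+1$ members of $B$ have context $u_j$. Their number does not change if we give $j$ the payload $a$, since this only affects the context of its partner, who is on the other side. The members of $B$ are then exchangeable and have at most $2K$ distinct contexts. Hence $\mathbb E[1/(N_{au_j}+1)]\le2K/|B|$, which gives (2).

For (3) we may assume $n_b\ge1$. For $j\ne k$, let $n'$ count the agents other than $j,k$ with payload $b$. Then

$$\mathbb P(u_j=u)=r_u+O(1/N),\qquad \mathbb P(u_j=u_k=u)=\frac{n'(n'-1)}{4(N-1)(N-3)}=r_u^2+O(r_u/N).$$

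Expanding the square gives the first inequality. By Chebyshev's inequality, it implies $\mathbb P(N_{au}\le r_un_a/2)\lesssim1/(r_un_a)$, which gives the second. ∎

**Proposition 2.** *Let $\ell_j=\frac{1-\mu_j^2}{2}\big\langle\gamma_j,\,Z_{a_j^+u_j}-Z_{a_j^-u_j}\big\rangle$. Then*

$$\mathbb E\big[\,|\Delta\mu_j-\ell_j|+(\Delta\mu_j)^2\ \big|\ \mathcal G^j\big]\lesssim K\,\mathbb E[\,1/n_{a_j}\mid\mathcal G^j].$$

*Proof. Step 1: the records add nothing to the report.* Call *census* the number of agents other than $j$ having each combination of payload and record. A unit in the table represents one pair, and contributes two known entries to the census. Extend this correspondence linearly to signed tables.

Let $b$ be the payload of the partner of $j$, and consider the contribution of $\gamma_j$ placed in the row $(a_j,u_j)$. It cancels at every interior vertex of the path. At the first vertex, it adds one agent with payload $b$ whose record has view $\rho(\bar\omega_j)$ and, if this view is not blank, payload $a_j$. This is exactly the entry of the partner of $j$. At the last vertex, it subtracts one agent with payload $b$ and a blank view. That entry does not involve $a_j$, and is determined by $u_j,\omega_j,\gamma_j$.

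The census is thus a function of the report, and it is the same function for both values of $\beta_j$. Permutations of the other agents that preserve their payloads leave both the report and the law of the round invariant. Given the report, their records are therefore uniformly distributed among the assignments having that census. Finally, the record of $j$ is determined by $u_j$ and $\omega_j$. So, given the report, the law of all the records does not depend on $\beta_j$.

*Step 2: likelihood of the report.* If $a_j^+=a_j^-$, then $\Delta\mu_j=\ell_j=0$, so assume otherwise. The entries of $\gamma_j$ sum to zero. Hence the joint law of $u_j,\omega_j,\gamma_j$ and the row sums of $\tilde X$ does not depend on $\beta_j$. Given these, the rows are independent multinomials before $\gamma_j$ is added.

Write $\tilde X_\pm,N_\pm,Z_\pm,D_\pm$ for the quantities of the cells $(a_j^\pm,u_j)$. Suppose first that $D_+,D_-\le c_0$, for a small constant $c_0$. All entries of $\tilde X_\pm$ are then positive, and the two likelihoods are proportional to

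$$w_\pm=\prod_{\gamma_j(\omega)=1}\frac{\tilde X_\pm(\omega)}{q(\omega)}\prod_{\gamma_j(\omega)=-1}\frac{q(\omega)}{\tilde X_\pm(\omega)+1}=1+\langle\gamma_j,Z_\pm\rangle+O(D_\pm).$$

The expansion holds because the two products have equally many factors, and $\tilde X_\pm/q=(N_\pm+1)(1+Z_\pm)+O(1)$. Bayes' rule gives

$$\Delta\mu_j=\frac{2\pi_j^+\pi_j^-(w_+-w_-)}{\pi_j^+w_++\pi_j^-w_-}=\ell_j+O\big(\pi_j^+\pi_j^-(D_++D_-)\big).$$

Let $\hat\pi_j^\pm$ be the probabilities after the round. If instead $D_+>c_0$, we use $|\Delta\mu_j|\le2(\pi_j^++\hat\pi_j^+)$ and $|\ell_j|\lesssim\pi_j^+$. The case $D_->c_0$ is symmetric. Moreover, $\ell_j^2\lesssim\pi_j^+\pi_j^-(D_++D_-)$. In all cases,

$$|\Delta\mu_j-\ell_j|+(\Delta\mu_j)^2\lesssim\sum_\pm(\pi_j^\pm+\hat\pi_j^\pm)D_\pm .$$

*Step 3: expectation.* By (2), the terms in $\pi_j^\pm$ have conditional expectation at most $cK\sum_\pm\pi_j^\pm/(n^{-j}_{a_j^\pm}+1)=cK\,\mathbb E[1/n_{a_j}\mid\mathcal G^j]$.

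For the other terms, define $\tilde D_\pm$ like $D_\pm$, but from the row $\tilde X_\pm$ and its sum. The rows differ by a bounded vector, so $\tilde D_\pm\asymp D_\pm$. Since the observer knows $\tilde D_\pm$ after the round,

$$\mathbb E\Big[\sum_\pm\hat\pi_j^\pm\tilde D_\pm\,\Big|\,\mathcal G^j\Big]=\mathbb E[\tilde D_{\beta_j}\mid\mathcal G^j]\lesssim\mathbb E[D_{a_ju_j}\mid\mathcal G^j],$$

and (2) applies again. ∎

### C. Global contribution

Let $J=\mathbb E\sum_j\mu_j^2$, where the sum is over the agents present. Since $\sum_j1/n_{a_j}\le K$, Proposition 2 shows that a handshake phase increases $J$ by $O(K^2)$. A replacement phase multiplies it by $1-\varepsilon$. Under the assumptions of Theorem 1, we thus have at all times

$$J\lesssim K^2/\varepsilon=o(N). \tag{4}$$

The next result shows that, to first order, the alphabet size does not help the observers learn the sum.

**Proposition 3.** *Under the assumptions of Theorem 1, let $A$ be a set of agents present in a round, determined by the public information before the pairing. There is a random variable $M$, determined by the end of the round, such that*

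$$\mathbb E[M\mid\mathcal F]=0,\qquad \mathbb EM^2\le(1+o(1))\frac{N\sigma^2}{\kappa},\qquad \mathbb E\Big|\sum_{j\in A}s_j\Delta\mu_j-M\Big|\lesssim K^2 .$$

*Proof.* Let $P_j(a)=\mathbb P(a_j=a\mid\mathcal G^j)$. The count $n_a^{-j}\le n_a$ is $\mathcal G^j$-measurable. So for $\mathcal G^j$-measurable variables $F_j\ge0$,

$$\mathbb E\sum_j\frac{F_jP_j(a)}{n_a+1}\le\mathbb E\Big[\frac1{n_a}\sum_{j:\,a_j=a}F_j\Big], \tag{5}$$

where an empty average is zero. In particular, $R_a=\sum_jP_j(a)/(n_a+1)$ satisfies $\mathbb ER_a\le1$. Define

$$c_j(a)=\mathbf 1[j\in A]\,s_j\frac{1-\mu_j^2}2\big(\mathbf 1[a_j^+=a]-\mathbf 1[a_j^-=a]\big),$$

$$G_a=\frac{\sum_jc_j(a)}{n_a+1},\qquad M=\frac1\kappa\sum_kG_{a_k}\chi(\omega_k).$$

Then $\mathbb E[M\mid\mathcal F]=0$. We also have $c_j(a)^2\le P_j(a)$ and $|G_a|\le2R_a$.

*Remainder.* By Proposition 2, replacing each $\Delta\mu_j$ by $\ell_j$ costs $O(K^2)$ in $L^1$. Since the entries of $\theta$ sum to zero, $M=\sum_{a,u}G_a(N_{au}+1)\langle\theta,Z_{au}\rangle$. Hence $\sum_{j\in A}s_j\ell_j-M=\sum_{a,u}\langle B_{au},Z_{au}\rangle$, where

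$$B_{au}=\sum_{j:\,u_j=u}c_j(a)(\gamma_j-\theta)+\theta\Big[\sum_j\big(c_j(a)-G_a\mathbf 1[a_j=a]\big)\big(\mathbf 1[u_j=u]-r_u\big)-(1-r_u)G_a\Big].$$

Given the pairs and sides, the terms of the first sum are independent and centered. Together with (3), this gives

$$\mathbb E[\|B_{au}\|^2\mid\mathcal F]\lesssim r_u\sum_jP_j(a)+G_a^2(r_un_a+1)\lesssim(1+R_a)^2(r_un_a+1).$$

By (3) and the conditional Cauchy–Schwarz inequality, $\mathbb E|\langle B_{au},Z_{au}\rangle|\lesssim\mathbb E(1+R_a)\le2$. There are $2K^2$ cells, so the remainder is as claimed.

*Variance.* Let $W=\sum_a(n_a+1)G_a^2$. Given $\mathcal F$, the diagonal terms of $M^2$ contribute at most $W/\kappa$. The only other terms come from partners. After averaging over the pairing, they contribute in absolute value at most

$$\frac{\big|(\sum_kG_{a_k})^2-\sum_kG_{a_k}^2\big|}{\kappa(N-1)}\le\frac{KW}{\kappa(N-1)}.$$

Here we used $\sum_kG_{a_k}=-\sum_aG_a$, which follows from $\sum_ac_j(a)=0$. It remains to show that $\mathbb EW\le(1+o(1))N\sigma^2$.

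Introduce the public quantities

$$P_j^0(a)=\tfrac12\big(\mathbf 1[a_j^+=a]+\mathbf 1[a_j^-=a]\big),\qquad n_a^0=\sum_jP_j^0(a),\qquad V_a=\sum_js_j^2P_j^0(a)\le n_a^0.$$

We have $|c_j(a)|\le s_j(1-\mu_j^2)P_j^0(a)$ and $(1-|\mu_j|)P_j^0(a)\le P_j(a)$. The Cauchy–Schwarz inequality then gives $(\sum_jc_j(a))^2\le V_a\sum_j(1+|\mu_j|)P_j(a)$. Applying (5) with $F_j=V_a(1+|\mu_j|)$, we obtain

$$\mathbb EW\le N\sigma^2+\mathbb E\sum_j|\mu_j|+\mathbb E\sum_a|n_a-n_a^0|. \tag{6}$$

The second term is at most $\sqrt{NJ}$. For the third, let $\beta$ be the vector of the current hidden bits and $\mathcal P$ the public information. The entropy of $\beta$ given $\mathcal P$ is at least the sum of the entropies of the $\beta_j$ given $\mathcal G^j$, which is at least $N\ln2-J$. The mutual information of $\beta$ and $\mathcal P$ is thus at most $J$. Moreover,

$$\sum_a|n_a-n_a^0|=\max_{\iota\in\{\pm1\}^K}\sum_j\beta_j\,\frac{\iota(a_j^+)-\iota(a_j^-)}2 .$$

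If $\beta$ were independent of $\mathcal P$, the moment generating function of this maximum at $z>0$ would be at most $2^Ke^{Nz^2/2}$. The Donsker–Varadhan inequality therefore bounds its actual expectation by $\sqrt{2N(J+K\ln2)}$. By (4), both error terms in (6) are $o(N)$. ∎

### D. Effect of the departures

*Proof of Theorem 1.* Fix a label $i$ and let $Y=N(\bar x(t)-y_i(t))$. We must show that $\mathbb EY^2\ge(1-o(1))N\sigma^2\sqrt{\kappa\varepsilon}$, so we may assume $\mathbb EY^2\le N\sigma^2\sqrt{\kappa\varepsilon}$. Set

$$\alpha=\sqrt{\varepsilon/\kappa},\qquad T=\lceil\varepsilon^{-3/4}\rceil,\qquad b_m=e^{-\alpha(t-m)}-e^{-\alpha T}\quad(t-T\le m\le t).$$

Consider the cohort of agents present at the end of round $t-T$ with a label other than $i$. Let $A_m$ be the set of those still present in round $m$ after the replacements. We give each member a public weight $v_j$, initially zero. In round $m$, the weight of each $j\in A_{m-1}$ changes by

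$$\Delta v_j=(b_m-b_{m-1})\big(1-\varepsilon^{-1}\mathbf 1[j\text{ leaves in round }m]\big),$$

and the other weights do not change. Thus $v_j(m)=b_m$ for $j\in A_m$. Let $\xi_j=s_j(\beta_j-\mu_j)$, and define the test variable $\Phi=\sum_jv_j(t)\xi_j(t)$, summed over the cohort.

*Size of $\Phi$.* In round $m$, the sum $\sum_jv_j\xi_j$ changes by

$$\sum_{j\in A_{m-1}}\Delta v_j\,\xi_j(m-1)-b_m\sum_{j\in A_m}s_j\Delta\mu_j .$$

The first sum is centered given the history, and has second moment at most $(b_m-b_{m-1})^2N\sigma^2/\varepsilon$. Apply Proposition 3 to the second sum, and collect all the martingale increments in $\Phi_0$. Then

$$\mathbb E\Phi_0^2\le(1+o(1))N\sigma^2\Big(\frac{\alpha}{2\varepsilon}+\frac1{2\alpha\kappa}\Big)=(1+o(1))\frac{N\sigma^2}{\sqrt{\kappa\varepsilon}},\qquad \mathbb E|\Phi-\Phi_0|\lesssim\frac{K^2}{\sqrt\varepsilon}=o(\sqrt N). \tag{7}$$

*Correlation with the error.* Let $\psi$ be the projection onto $[-\sqrt N,\sqrt N]$, and take $\mathcal G^j$ at the end of round $t$. If $j$ has left, then $Y$ is $\mathcal G^j$-measurable and $\mathbb E[\xi_j\psi(Y)\mid\mathcal G^j]=0$. If $j\in A_t$, then $Y=Y_j+s_j\beta_j$ with $Y_j$ being $\mathcal G^j$-measurable, and

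$$\mathbb E[\xi_j\psi(Y)\mid\mathcal G^j]=s_j\frac{1-\mu_j^2}{2}\big(\psi(Y_j+s_j)-\psi(Y_j-s_j)\big)\ge s_j^2(1-\mu_j^2)\,\mathbf 1\big[|Y|\le\sqrt N-2\big].$$

The indicator equals $1$ with probability $1-o(1)$, by Markov's inequality. Using (4), $\varepsilon T\to0$ and $b_t\to1$, we get

$$\mathbb E[\Phi\psi(Y)]\ge b_t\big((N-1)(1-\varepsilon)^T\sigma^2-J-o(N)\big)=(1-o(1))N\sigma^2 .$$

On the other hand, $\mathbb E[\Phi\psi(Y)]\le\|\Phi_0\|_2\|Y\|_2+\sqrt N\,\mathbb E|\Phi-\Phi_0|$. The conclusion follows from (7). ∎

## IV. Stronger assumption: anonymous agents

### A. Assumption description

Theorem 1 requires many replacements per round in the whole system. When replacements are rarer, a newcomer has time to broadcast its label, which tells the others who has left. An anonymous newcomer cannot do this, and the square-root law extends further.

### B. Result

**Theorem 2.** *In the setting of Section II, let $K^2\varepsilon\to0$ and $K^2=o(N)$. Every anonymous algorithm satisfies*

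$$\delta\gtrsim\min\Big(\frac{\sqrt\varepsilon}{K},\ \frac{\varepsilon N}{K^2}\Big).$$

*Proof.* Let $T=\lfloor\min(1/(K\sqrt\varepsilon),\,c_1N/K^2)\rfloor$ for a small constant $c_1$, and let $t\ge T$. Split the agents present at time $t-T$ into uniformly random *couples*, independently of the execution.

When exactly one member of an intact couple leaves, call the other one *hidden*. Swap the two labels if necessary, so that the hidden agent has the smaller one. The algorithm is anonymous and the dynamics are exchangeable, so the relabelled system follows the same rules and has the same $C(t)$.

Declare public the couples, all values and seeds, and the replacements and records of the relabelled system. What remains unknown about a hidden agent $j$ is which member of its couple it is. This is a fresh fair bit $\beta_j$. The payload of $j$ is one of two public symbols, selected by $\beta_j$, and the payloads of non-hidden agents are public. This is all that Sections III-A and III-B use, so Proposition 2 applies to the observers of these new bits.

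Given the original execution, suppose that $d$ of the agents present at time $t-T$ have left by some round. Each remaining one is then hidden with probability at most $d/(N-1)$. Since $\mathbb Ed\le\varepsilon NT$, we have $\mathbb E\sum_{j\text{ hidden}}1/n_{a_j}\le2K\varepsilon T$ in each round. Summing Proposition 2 over the $T$ rounds gives

$$\mathbb E\sum_{j\text{ hidden at }t}\mu_j^2\le cK^2\varepsilon T^2. \tag{8}$$

Fix a label $i$, and let $Y=N(\bar x(t)-y_i(t))$. The number of hidden agents present at time $t$, outside the couple containing label $i$, is binomial with mean $(1+o(1))\varepsilon NT$. Let $B$ contain the first $\lceil\varepsilon NT\rceil$ of them in label order, or all of them if there are fewer.

The value of $j\in B$ is a public number plus $s_j\beta_j$, where $s_j$ is half the difference between the two values of its couple. The set $B$, the values and the bits are independent, so

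$$V:=\mathbb E\Big(\sum_{j\in B}s_j\beta_j\Big)^2=\frac{\sigma^2}2\,\mathbb E|B|\asymp\varepsilon NT .$$

Let $\Phi=\sum_{j\in B}s_j(\beta_j-\mu_j)$. By (8) and the choice of $T$, for $c_1$ small enough,

$$\mathbb E[\Phi Y]=\mathbb E\sum_{j\in B}s_j^2(1-\mu_j^2)\ge V/2,\qquad \mathbb E\Phi^2\le2V+2c(\varepsilon NT+1)K^2\varepsilon T^2\lesssim V .$$

Hence $\mathbb EY^2\gtrsim V$, and $\delta\gtrsim\varepsilon T$. ∎

## V. Matching algorithms

### A. Algorithm description

Let $\varepsilon=N^{-\tau}$. The main algorithm has a slow layer and a fast layer.

In the slow layer, each agent $k$ keeps a balance $e_k$, set to zero at its arrival. In each round, it draws a fresh unbiased rounding $z_k$ of $x_k$ to an adjacent multiple of $1/Q$, for an integer $Q\ge1$. It sends $z_k$ to its partner $k'$ and updates

$$e_k\leftarrow(1-\alpha)e_k+\alpha\big(g(\rho(\omega_k))\,z_{k'}-f(\rho(\omega_k))\,z_k\big),\qquad\alpha=\sqrt{\varepsilon/\kappa}. \tag{9}$$

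This is implementable because $g$ vanishes when nothing is received.

The fast layer repeatedly averages the numbers $\hat x_k=x_k+e_k$, in consecutive epochs, using the following procedure from Appendix A. An agent outputs the result of the last completed epoch if it was present throughout that epoch, and $0$ otherwise.

**Lemma 2.** *Let $\varepsilon=N^{-\tau}$ with $\tau>0$. There is an anonymous procedure with $33$ payloads and a constant number of variables per agent, lasting $H\asymp\ln^3N$ rounds, with the following property. Let the inputs $\hat x_k$ be bounded by a known constant, let their average $m_0$ satisfy $\mathbb Em_0^2\lesssim1/N$, and let $\nu=\mathbb E\frac1N\sum_k\hat x_k^2$. The agents that stay throughout obtain results $y_k$ with*

$$\mathbb E\sum_{k\text{ stays}}(y_k-m_0)^2\lesssim\varepsilon H+\frac{\nu}{\ln N}+\frac{\ln N}{N}.$$

*If $p=0$, the last two terms can be omitted.*

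### B. Results

**Theorem 3.** *Let $\varepsilon=N^{-\tau}$ with $0<\tau<2$. The anonymous algorithm above uses $K=33(2Q+1)$ payloads and achieves*

$$\delta\le\Big(1+\frac1{8Q^2\sigma^2}+o(1)\Big)\sqrt{\kappa\varepsilon}.$$

*Proof.* The balances are bounded by $\|f\|_\infty+\|g\|_\infty$. Update (9) can be written $\hat x_k\leftarrow(1-\alpha)\hat x_k+\alpha(x_k-fz_k+gz_{k'})$. The term in parentheses is bounded. Since $\mathbb Ef=\mathbb Eg=1$, its conditional mean is the average of the other values, whose second moment is $\sigma^2/(N-1)$. By convexity, and including replacements, one round therefore maps $\mathbb E\hat x_k^2$ to at most $(1-\alpha)\mathbb E\hat x_k^2+O(\alpha/N+\alpha^2+\varepsilon)$.

For large $t$, we thus have $\nu\lesssim\sqrt\varepsilon$, and consequently $\mathbb Ee_k^2=\sigma^2+o(1)$.

Let $e=\sum_ke_k$. The replacements increase $\mathbb Ee^2$ by at most $\varepsilon\sum_k\mathbb Ee_k^2$. The handshakes map $e$ to $(1-\alpha)e+\alpha\sum_kz_k\chi(\omega_k)$. The last sum is centered given the past. Its second moment is $N\kappa\,\mathbb Ez_k^2$, since the $z_k$ are independent, centered, and independent of the patterns. With $\mathbb Ez_k^2\le\sigma^2+1/(4Q^2)$ and $\alpha^2\kappa=\varepsilon$, we obtain

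$$\limsup_t\mathbb Ee^2\le\frac{\varepsilon N\big(2\sigma^2+1/(4Q^2)+o(1)\big)}{2\alpha-\alpha^2}=N\sqrt{\kappa\varepsilon}\Big(\sigma^2+\frac1{8Q^2}+o(1)\Big).$$

Let $t_0\ge t-2H$ be the start of the last completed epoch. For an agent present since $t_0$,

$$y_i-\bar x(t)=e(t_0)/N+(y_i-m_0)+(\bar x(t_0)-\bar x(t)).$$

By Lemma 2, the second term has mean square $o(\sqrt\varepsilon/N)$ on average over these agents. The third has mean square $O(\varepsilon H/N)=o(\sqrt\varepsilon/N)$. The agents that arrived after $t_0$ output $0$, and add $O(\varepsilon H/N)$ to $\mathbb E[C(t)]$. ∎

The remaining upper bounds are proved in Appendix B.

**Theorem 4.** *Let $\varepsilon=N^{-\tau}$ with $\tau>0$.*

*(a) If $p=0$, an anonymous algorithm with $K=33$ achieves $\delta\lesssim\varepsilon\ln^3N$. If payloads are unrestricted and $p<1$, an anonymous algorithm achieves $\delta\lesssim\varepsilon\ln^2N$.*

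*(b) If $\tau>1$, a labelled algorithm with $K=2$ achieves $\delta\lesssim\varepsilon\ln^3N$.*

*(c) If $\tau\ge2$, an anonymous algorithm with $K=2$ achieves $\delta\lesssim\varepsilon N\ln^6N$.*

**Corollary 1.** *Let $\varepsilon=N^{-\tau}$, $K\to\infty$ and $K=N^{o(1)}$. The infimum of $\delta$ over each class of algorithms is given by Table I.*

*Proof.* The lower bounds are (1) and Theorems 1 and 2. The upper bounds are Theorem 3, with $Q\to\infty$, and Theorem 4. ∎

### C. Discussion

In the notation of [1], with replacement rate $\lambda_r$ and pairwise communication rate $\lambda_c$, the ratio $\varepsilon/\lambda$ corresponds to $\lambda_r/((N-1)\lambda_c)$. For $h=1$ and $0<\tau<1$, the optimal error of Corollary 1 then reads

$$(1+o(1))\,\frac{\sigma^2}{N}\sqrt{\frac{p}{1-p}\cdot\frac{\lambda_r}{(N-1)\lambda_c}}.$$

Halving the error requires four times as much communication. Longer handshakes reduce the constant, since plain repetition gives $\kappa\le p^h/(\lambda(1-p^h))$. By Proposition 1, no fixed length changes the exponent.

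The threshold $\tau=1$ is where two given agents begin to meet during their lifetimes. For labelled agents, the exponent of the optimal error jumps there: $\delta$ is close to $N^{-1/2}$ on one side and to $N^{-1}$ on the other.

## VI. Conclusions

We have determined the optimal error of average consensus in a slotted open system with uniform pairings, lossy links and payloads of $o(\log N)$ bits. The result is asymptotically exact when $\tau<1$ and the alphabet grows, and is exact up to a factor $N^{o(1)}$ when $\tau>1$. For this model it answers the question raised in [1]. Losses and short messages together create a limitation polynomially stronger than delay, and anonymity matters when replacements are rare enough to be announced one at a time.

Several questions remain open. Theorem 1 allows payloads of up to about $\frac14\log_2(\varepsilon N)$ bits. It does not cover packets long enough to name their sender, nor exact continuous time stamps, which two partners could use as a shared identifier. We have also not treated labelled agents at $\tau=1$, asymmetric value distributions, or sparse interaction graphs.

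## Appendix

Let $L=\lceil\ln^2N\rceil$, and let $\zeta=\lambda(1-p^h)$ be the probability that a view is not blank. A probability is *negligible* if it is smaller than every power of $1/N$. Estimates are projected onto $[-1,1]$, which cannot increase the error.

### A. Proof of Lemma 2

*Procedure.* Let $\mathcal S$ be the set of agents present since the start. Each of them initializes $y_k=\hat x_k$, and all other agents send a null symbol. There are $m^*=\lceil(\tau+1)\log_2N\rceil$ stages of $L$ rounds. Stage $m=0,1,\dots$ uses the scale $R=2^{-m}R_0$, where the constant $R_0$ bounds the range of the inputs.

At the start of a stage, agent $k$ rounds $y_k$ to the nearest multiple $w_k$ of $R/8$. It sends $8w_k/R$ modulo $32$ throughout the stage. Whenever it receives a residue from an agent $l$, it decodes $w_l-w_k$ as the representative of least absolute value, and adds $(w_l-w_k)/(\zeta L)$ to $y_k$. The decoding is correct if the $y_k$ have range at most $R$ at the start of the stage. In any case, all variables remain bounded.

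*Range.* Except with negligible probability, a fraction at most $\eta=2\varepsilon H+L/N$ of the agents leave. Condition on such a replacement schedule. If the range is at most $R$ at the start of a stage, then an agent that stays ends the stage with

$$y_k'=y_k-w_k+\bar w+O(\eta R)+\Xi_k. \tag{10}$$

Here bars denote averages over $\mathcal S$ at the start of the stage. The term $\Xi_k$ is a sum of $L$ martingale increments of size $O(R/L)$, and its variance is $O((w_k^2+\overline{w^2})/L)$.

By Azuma's inequality, all $|\Xi_k|\le R/8$ except with negligible probability. Since $|y_k-w_k|\le R/16$, the new range is then at most $R/2$. By induction, the final range is $O(N^{-\tau-1})$. We stop all processes if one of these negligible events occurs, which changes the moments below negligibly.

*Average.* Let $U_m^2=\mathbb E\frac1N\sum_{k\in\mathcal S}y_k^2$ at the start of stage $m$. The current average $\bar y$ over $\mathcal S$ is a martingale, as we now check.

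Given their number, the departing agents form a uniform subset of $\mathcal S$. They contribute a centered increment of variance $O(\varepsilon/N)$ per round. A pair $\{k,l\}\subseteq\mathcal S$ changes the sum by $(w_l-w_k)(I_k-I_l)/(\zeta L)$, where $I_k,I_l$ indicate receptions. These terms are centered and independent given the pairing, and vanish if $p=0$. Since $|w_k|\le2|y_k|$ at the start of a stage, we have at all times

$$\mathbb E(\bar y-m_0)^2\lesssim\frac{\varepsilon H}N+\frac{\mathbf 1[p>0]}{NL}\sum_{m<m^*}U_m^2. \tag{11}$$

As $U_m\lesssim1$, it follows that $\mathbb E\bar y^2\lesssim1/N$.

The vector $(y_k-w_k+\bar w)_k$ has average $\bar y$, and the same centered part as $(y_k-w_k)_k$. Also $|y_k-w_k|\le|y_k|$. Minkowski's inequality and (10) thus give

$$U_{m+1}\le(1+c/\sqrt L)\,U_m+c\,(N^{-1/2}+\eta).$$

Since $m^*\lesssim\sqrt L$, we get $U_m^2\lesssim\nu+(1/N+\eta^2)\ln^2N$. Inserting this in (11) and adding the final range proves the lemma. ∎

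### B. Proof of Theorem 4

*Spreading.* Suppose that $n\ge N/2$ agents stay during $L'$ rounds and relay an item known to $k\ge1$ of them. In one round, the number $X\le k$ of newly informed agents has mean at least $\zeta k(n-k)/N$. The quantity $(n-k)/k$ decreases by at least $nX/(2k^2)$, so its expectation is multiplied by at most $1-\zeta/4$. If $L'\gtrsim L$, all $n$ agents are therefore informed, except with negligible probability.

*Part (a).* For $p=0$, run the fast layer directly on the values $x_k$. Lemma 2 and the last paragraph of the proof of Theorem 3 give the bound.

With unrestricted payloads, use epochs of $L$ rounds. Each agent present at the start floods its value with a random real tag, and sums the distinct tagged values it holds at the end. This set differs from the population during the next epoch by $O(\varepsilon NL)$ agents on average, independently of the values. Later arrivals output $0$. This gives $\delta\lesssim\varepsilon L$.

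*Polls.* A *poll* lasts $L$ rounds. Some agents raise a flag at its start, and all agents relay it. If the poll contains at most a constant number $d$ of replacements, it contains a stretch of order $L$ rounds without any. After that stretch, either everybody or nobody holds the flag, except with negligible probability. All agents present throughout the poll then agree on its outcome. The outcome is $0$ if nobody raised the flag, and $1$ if an agent that raised it has stayed.

A *write* publishes a number, to precision $N^{-\tau-2}$, through $O(\ln N)$ polls. The writer then confirms it by one more poll. A confirmed write is correct, since the writer was present for all its digits. An *election* finds the largest label among a set of candidates, bit by bit, through $O(\ln N)$ polls. The candidate with that label, if any, writes its value and withdraws.

Time is divided into frames. Only the agents present since the start of a frame raise flags or use its outcomes.

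*Part (b).* Let $d$ be a large constant. Each agent stores the last confirmed value it has seen for each label. A frame lasts $H'=O(\ln^3N)$ rounds and consists of three steps.

1. One label, chosen in cyclic order, writes its value.
2. There are $2d$ elections among the agents that arrived during the previous frame.
3. The agents with a complete table write its sum, which serves as the estimate of $N\bar x$ during the next frame. Agents that did not witness the whole frame output $0$.

We have $\varepsilon NH'=N^{1-\tau+o(1)}$. For $d$ large, the following therefore hold over the last $dN+2$ frames, with probability at least $1-N^{-\tau-1}$:

- No frame contains more than $d$ replacements, and all polls behave as described.
- Every label is scheduled in some frame during which it is not replaced.
- Some agent is present throughout.

On this event, a complete table exists, and all complete tables coincide. In each frame, at least $d$ elections and their writes are undisturbed by replacements, so all candidates that stay get to write. The table is thus correct for every label not replaced during the last completed frame.

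Up to rounding, the error on the sum is then at most twice the number of replacements in that frame and the current one. Its second moment is $O(\varepsilon NH')$. The agents that output $0$ and the failure event contribute no more. Hence $\delta\lesssim\varepsilon H'$.

*Part (c).* At the start of a frame, every agent draws a tag of $\lceil(\tau+4)\log_2N\rceil$ random bits and becomes a candidate. The frame consists of $2N$ elections based on the tags, and lasts $H'=O(N\ln^3N)$ rounds. Its witnesses add up the confirmed values, and the other agents output $0$.

With probability at least $1-N^{-\tau-1}$, the tags are distinct, all polls behave as described, and the frame contains at most $N$ replacements. Every agent that stays is then counted exactly once. The error on the sum is again at most twice the number of replacements in two frames, up to rounding.

This number is binomial with mean $O(\varepsilon NH')$, which is $O(\ln^3N)$ because $\tau\ge2$. Its second moment is thus $O(\varepsilon NH'\ln^3N)$. The agents that output $0$ and the failure event again contribute no more, so $\delta\lesssim\varepsilon N\ln^6N$. ∎
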